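# The Exact Minimax Error of Low-Tubal-Rank Transfer with Tall Slices

Claude

*Autonomous unpublished manuscript*

The note *A Preliminary Extension of LoRT for "No Negative Transfer"* (below, the Note) supplements Wang et al. (2025). It gives each source one scalar weight and chooses the weights by minimizing an upper bound on the target error. An unspecified constant $c_\epsilon$ in that bound decides both the weights and which sources are discarded. We ask what the true optimization problem is: **what is the minimax error over the Note's parameter space, including the leading constant, and which weights attain it?** We answer this for tensors with tall frontal slices. Tensor-valued weights, acting through the t-product, are optimal among all estimators, and they can be learned by least squares.

Earlier bounds for comparable classes hold up to constants. They cover sparse regression (Li et al., 2022; He et al., 2024), matrix completion (Liu et al., 2025) and Euclidean discrepancies (Chakraborty & Maity, 2026). Shrinkage across sources has been studied for unstructured vectors (Green & Strawderman, 1991; Blanchard et al., 2024; Jing et al., 2026; Wang & Lin, 2026). For a single matrix, exact worst-case constants are known within families of singular value shrinkers (Donoho & Gavish, 2014; Gavish & Donoho, 2014). We know of no earlier sharp constant for transfer under nuclear-norm discrepancies. Our strategy follows Pinsker (1980), and our weights come from the estimator of Efron & Morris (1972), which Matsuda (2024) used for sharp adaptation over ellipsoids. ***Our upper bounds need $(K+1)d_2\ll d_1$. We do not determine the constant for square slices.***

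## 1. Model and Results

Task $k\in\{0,\dots,K\}$ provides independent observations

$$y_i^{(k)}=\langle X_i^{(k)},W_k\rangle+\sigma\xi_i^{(k)},\qquad i=1,\dots,N_k,$$

where $W_k\in\mathbb R^{d_1\times d_2\times d_3}$, and all design entries and noise variables are independent $N(0,1)$. Task $0$ is the target. We assume $N_k\ge N_0=N_T$ and write $N=\sum_kN_k$.

We fix a real orthogonal transform along the third mode. A tensor is identified with the block-diagonal matrix of its $d_3$ transformed frontal slices, so the t-product becomes the matrix product. The norms $\|\cdot\|_\star$, $\|\cdot\|_{\rm tsp}$ and $\|\cdot\|_{\rm F}$ are the nuclear, operator and Frobenius norms. The tubal rank $r_{\rm t}$ is the largest rank of a block. Concatenation is slice by slice, and $\mu_1(A)\ge\mu_2(A)\ge\cdots$ are the singular values of $A$.

For $1\le r\le d_2$ and $0=h_0\le h_1\le\dots\le h_K$, the Note's parameter space is

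$$\mathbb W(r,\mathbf h)=\big\{\mathbf W=(W_0,\dots,W_K):\ r_{\rm t}(W_0)\le r,\ \|W_0-W_k\|_\star\le h_k\ \ \forall k\big\}.$$

Put $s=rd_3$ and $n_k=N_k/(\sigma^2d_1)$, and let $\Delta^K$ be the simplex in $\mathbb R^{K+1}$. For $\mathbf t=(t_0,\dots,t_K)\ge0$ with $t_0=0$, define

$$\psi(\mathbf t)=\min_{\mathbf w\in\Delta^K}\Big\{\sum_{k=0}^K\frac{w_k^2}{n_k}+\Big(\sum_{k=0}^Kw_kt_k\Big)^2\Big\}. \tag{1}$$

This is the classical program for minimax linear weights (Sacks & Ylvisaker, 1978). Our answer is

$$\mathcal R=\max\Big\{\sum_{j=1}^{s}\psi(\mathbf t_j):\ t_{jk}\ge0,\ \ \sum_{j=1}^st_{jk}\le h_k\ \ \forall k\Big\}. \tag{2}$$

In words, nature spreads each budget $h_k$ over $s$ singular directions, and each direction then receives its own weights. Without sources, (2) equals $\mathcal R_T=\sigma^2rd_1d_3/N_T$. In general $\mathcal R\le\mathcal R_T$.

**Theorem 1 (Informal).** *Suppose $rd_1d_3=o(N_T)$ and $(K+1)d_2+\log d_3=o(d_1)$. Suppose also that $h_1\gtrsim\sigma\sqrt{d_1/N_T}$ or $N\lesssim rd_3N_T$. Then the smallest squared Frobenius error that any estimator can guarantee over $\mathbb W(r,\mathbf h)$, with high probability, is*

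$$(1+o(1))\,\mathcal R .$$

*It is attained by convex programming. If $(K+1)d_2+\log(d_1d_3)=o(d_1\mathcal R/\mathcal R_T)$, it is attained without knowledge of $\mathbf h$.*

### 1.1. Tensor-Valued Weights

Imagine that each task supplies an estimate $Y_k$ of $W_k$, with independent centered errors of variance $\sigma^2/N_k$ in every entry. For weights $A_k\in\mathbb R^{d_2\times d_2\times d_3}$, the least mean squared error of $\sum_kY_kA_k$ is

$$\begin{aligned}\mathcal E(\mathbf W;\mathbf n)&=\min_{A_0,\dots,A_K}\Big\{\Big\|\sum_kW_kA_k-W_0\Big\|_{\rm F}^2+\sum_k\frac{\|A_k\|_{\rm F}^2}{n_k}\Big\}\\&=\operatorname{tr}W_0^\top\Big(I+\sum_kn_kW_kW_k^\top\Big)^{-1}W_0 .\end{aligned}\tag{3}$$

The second line is the ridge regression identity. The $K+1$ tensors may have unrelated singular vectors, and the rank constraint is not convex. The worst case can nevertheless be computed exactly.

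**Proposition 1.** *For all dimensions and all $K$, $\mathbf n$, $r$ and $\mathbf h$,*

$$\sup_{\mathbf W\in\mathbb W(r,\mathbf h)}\mathcal E(\mathbf W;\mathbf n)=\mathcal R .$$

To learn the weights, fix a splitting fraction $\theta\in(0,1)$ and set

$$\varepsilon^2=\frac{(K+1)d_2+\log(d_1d_3)}{d_1},\qquad \gamma=\frac{rd_1d_3}{N_T},\qquad \eta=\varepsilon+\theta+\frac\gamma\theta .$$

From now on $\eta$ is below a sufficiently small absolute constant. The letters $c,C,c_1$ denote absolute constants. We proceed in three steps.

**(a) Pilot.** On the first $m_k=\lceil\theta N_k\rceil$ samples of task $k$, compute

$$P_k\in\operatorname*{argmin}_W\ \frac1{2m_k}\sum_{i\le m_k}\big(y_i^{(k)}-\langle X_i^{(k)},W\rangle\big)^2+8\sigma\sqrt{\frac{d_1}{m_k}}\,\|W\|_\star .$$

**(b) Debiasing.** On the other $M_k=N_k-m_k$ samples, let $e_{ki}=y_i^{(k)}-\langle X_i^{(k)},P_k\rangle$. In the manner of Zhang & Zhang (2014), put

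$$Y_k=P_k+\frac1{M_k}\sum_{i>m_k}e_{ki}X_i^{(k)},\qquad \hat n_k=\frac{M_k^2}{d_1\|e_k\|_2^2}.$$

**(c) Weighting.** Form $\mathbf Y=[\sqrt{\hat n_0}\,Y_0,\dots,\sqrt{\hat n_K}\,Y_K]$, and define $\widetilde W_0,\dots,\widetilde W_K$ by the Efron–Morris rule

$$\big[\sqrt{\hat n_0}\,\widetilde W_0,\dots,\sqrt{\hat n_K}\,\widetilde W_K\big]=\mathbf Y\big(I-(\mathbf Y^\top\mathbf Y)^{-1}\big). \tag{4}$$

We will show that $\widetilde W_0$ equals the optimally weighted estimate plus an error of small spectral norm. That error may have high rank, so a final step removes it. Only this step can make use of $\mathbf h$.

### 1.2. Known Informativeness Levels

Write $\tau_k=(n_0+\dots+n_k)^{-1/2}$, and define $\hat\tau_k$ in the same way from $\hat{\mathbf n}$. Let $V_k=\hat\tau_k^2\sum_{l\le k}\hat n_l\widetilde W_l$. With $c_1$ from Lemma 4, let $\widehat W$ solve

$$\min_{W,\Theta_0,\dots,\Theta_K}\|W\|_\star\quad\text{s.t.}\quad\|\Theta_k\|_\star\le2h_k,\quad\|W+\Theta_k-V_k\|_{\rm tsp}\le c_1\varepsilon\hat\tau_k\quad\forall k. \tag{5}$$

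Set $\widehat W=0$ if (5) is infeasible. Like the Note's gradient constraint, this is a Dantzig-type program (Wang et al., 2019). Finally, define

$$\phi(x)=\min_{0\le k\le K}(h_k+x\tau_k),\qquad \omega=\phi(\varepsilon)/\sqrt{\mathcal R}.$$

**Theorem 2.**

**(I) (Lower bound)** *For every estimator $\check W$, there is $\mathbf W\in\mathbb W(r,\mathbf h)$ under which, with probability at least $1-3/d_1$,*

$$\|\check W-W_0\|_{\rm F}^2\ge\big(1-C\varepsilon-C\sqrt\gamma\big)\,\mathcal R .$$

**(II) (Upper bound)** *For every $\mathbf W\in\mathbb W(r,\mathbf h)$, with probability at least $1-C/d_1$,*

$$\|\widehat W-W_0\|_{\rm F}^2\le\big(1+C\eta+C\sqrt{\varepsilon+\omega}\big)\,\mathcal R .$$

To obtain the first claim of Theorem 1, take $\theta=\sqrt\gamma$. We have $\phi(\varepsilon)\le\varepsilon\tau_0$ and $\mathcal R\ge s\tau_0^2N_T/N$, while Lemma 2 gives $\mathcal R\ge\min(\tau_0,h_1)^2/32$. Hence $\omega=O(\varepsilon)$ under either of the two side conditions.

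For a common radius, the value has a closed form.

**Corollary 1.** *Let $h_1=\dots=h_K=h$, and put $p=1-N_T/N$ and $H=h\sqrt{pN_T/(\sigma^2d_1)}$.*

**(I) (Closed form)**

$$\mathcal R=\frac{\sigma^2rd_1d_3}{N}+\frac{p\,\sigma^2d_1}{N_T}\max_{j\in\{1,\dots,s\}}\frac{jH^2}{j^2+H^2}. \tag{6}$$

**(II) (When a second source helps)** *Let $K=1$ and $H\ge s$. A further source of radius $h'$, whatever its sample size, strictly decreases $\mathcal R$ if and only if*

$$h'<h+\frac{s^2\sigma^2d_1}{N_1h}.$$

Formula (6) sharpens the Note's single-source result in two ways.

- If $1\ll H\le s$, the second term is asymptotic to $\tfrac12p^{3/2}\sigma h\sqrt{d_1/N_T}$. So the sharp coefficient in place of $c_\epsilon$ is $\tfrac12\sigma(1-N_T/N)^{3/2}$.
- If $H\ge s$, then $\mathcal R=\mathcal R_T\big(1-\frac{p}{1+(H/s)^2}\big)$. The Note discards a lone source once $h$ passes a finite threshold. In fact such a source lowers the leading constant at every fixed value of $H/s$. By part (II), a source can still be made redundant by a closer one.

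### 1.3. Unknown Informativeness Levels

The first block of (4) has a simple description. In each slice, regress the columns of $Y_0$ on the columns of $Y_1,\dots,Y_K$ by ordinary least squares, and let $E$ be the residual. Then

$$\widetilde W_0=Y_0-\hat n_0^{-1}E(E^\top E)^{-1}. \tag{7}$$

Indeed, $\hat n_0^{-1/2}E(E^\top E)^{-1}$ lies in the column span of $\mathbf Y$, and multiplying it by $\mathbf Y^\top$ gives $[I,0,\dots,0]^\top$. It is therefore the first block of $\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}$.

Let $\widehat W_{\rm ad}$ be obtained by soft-thresholding the singular values of (7) at level $c_1\varepsilon\hat\tau_0$. Given $\theta$, this estimator uses neither $r$ nor $\mathbf h$, and it does not estimate them.

**Theorem 3.** *For every $\mathbf h$ and every $\mathbf W\in\mathbb W(r,\mathbf h)$, with probability at least $1-C/d_1$,*

$$\|\widehat W_{\rm ad}-W_0\|_{\rm F}\le(1+C\eta)\sqrt{\mathcal R}+C\varepsilon\sqrt{\mathcal R_T}. \tag{8}$$

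*The bound remains valid if each source $W_k$ is replaced by $W_kO_k$, for unknown orthogonal tensors $O_k\in\mathbb R^{d_2\times d_2\times d_3}$.*

This gives the last claim of Theorem 1. Moreover, as $\eta\to0$, the squared error is at most $(1+o(1))\mathcal R_T$ for arbitrary sources. By Theorem 2 with $K=0$, that is the target-only minimax error. So negative transfer, in the Note's worst-case sense, is absent even in the leading constant.

## 2. Proofs of the Main Results

We use two facts from matrix analysis (Bhatia, 1997).

**Mirsky's inequality.** The $\ell_2$ and $\ell_1$ distances between $(\mu_j(A))_j$ and $(\mu_j(B))_j$ are at most $\|A-B\|_{\rm F}$ and $\|A-B\|_\star$, respectively. In particular, if $\operatorname{rank}A\le s$, then

$$\|A+\Delta\|_\star\ge\|A\|_\star+\|\Delta\|_\star-2\sum_{j\le s}\mu_j(\Delta). \tag{9}$$

**The Gel'fand–Naimark inequality.** For all indices $j_1<\dots<j_l$,

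$$\prod_{i\le l}\mu_{j_i}(AB)\le\prod_{i\le l}\mu_i(A)\,\mu_{j_i}(B).$$

Thus the ratios $\mu_j(AB)/\mu_j(B)$ are weakly log-majorized by the singular values of $A$. Weak log-majorization implies weak majorization, so

$$\sum_{j:\,\mu_j(B)>0}\frac{\mu_j(AB)}{\mu_j(B)}\le\|A\|_\star . \tag{10}$$

We also use the following Gaussian estimates. Here $G$ is an $m\times n$ standard Gaussian matrix, and each inequality fails with probability at most $e^{-u^2/2}$.

- A 1-Lipschitz function $f$ satisfies $f(G)\le\mathbb Ef(G)+u$.
- We have $\mu_1(G)\le\sqrt m+\sqrt n+u$ and, for $m\ge n$, $\mu_n(G)\ge\sqrt m-\sqrt n-u$ (Davidson & Szarek, 2001).
- For a closed set $\mathcal K$ of unit vectors, $\min_{x\in\mathcal K}\|Gx\|_2\ge\sqrt{m-1}-\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle-u$, where $g$ is standard Gaussian (Gordon, 1988).
- We have $\chi_m^2>m-u\sqrt{2m}$ (Laurent & Massart, 2000).

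The following four lemmas are proved in Section 3. The first gives dual forms of (1).

**Lemma 1.** *We have*

$$\psi(\mathbf t)=\max_{\lambda,b\ge0}\Big\{2\lambda-b^2-\sum_kn_k(\lambda-bt_k)_+^2\Big\}=\sup_{a>0}\frac{a^2}{1+\sum_kn_k(a-t_k)_+^2}.$$

*The unique minimizer in (1) is characterized by $w_k=n_k(\lambda-bt_k)_+$ for some $\lambda$, where $b=\sum_kw_kt_k$.*

These weights have the same water-filling form as the Note's. The fixed price $c_\epsilon\sqrt{d_1/N_T}$ is replaced by twice the bias in the direction concerned.

Let $K'$ be the largest $k$ with $h_k\le s\tau_0/\sqrt\theta$, and let $\mathcal R'$ be the value of (2) for tasks $0,\dots,K'$ alone.

**Lemma 2.** *(a) $\mathcal R'\le(1+\theta)\mathcal R$.*

*(b) $\sum_{j\le s}\phi(j)^2/j^2\le32\mathcal R$. In particular, $\omega\le\sqrt{32}$.*

*(c) $\sum_{j\le s}\phi(\varepsilon j)^2/j^2\le C(\varepsilon+\omega)\mathcal R$.*

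The remaining lemmas assume only that each $W_k$ lies within nuclear distance $h_k$ of some tensor of tubal rank at most $r$.

**Lemma 3.** *We can write*

$$\sqrt{\hat n_k}\,(Y_k-W_k)=(G_k+D_k)/\sqrt{d_1},$$

*where the $G_k$ are independent standard Gaussian tensors, jointly independent of $\hat{\mathbf n}$. With probability at least $1-C/d_1$,*

$$\sum_{k=0}^K\|D_k\|_{\rm F}^2\le C\varepsilon^2d_1\qquad\text{and}\qquad\frac1{\hat n_k}\le\frac{1+C\eta}{n_k}\quad\forall k\le K'.$$

**Lemma 4.** *With probability at least $1-C/d_1$, there is $T\in\mathbb R^{d_1\times d_1\times d_3}$ with $\|T\|_{\rm tsp}\le2$ such that*

$$\Big\|\big[\sqrt{\hat n_k}\,(\widetilde W_k-TW_k)\big]_{k=0}^K\Big\|_{\rm tsp}\le c_1\varepsilon \tag{11}$$

*and $\|TW_0-W_0\|_{\rm F}^2\le(1+C\varepsilon)\,\mathcal E(\mathbf W;\hat{\mathbf n})$.*

### 2.1. Proof of Proposition 1

Fix $\mathbf W\in\mathbb W(r,\mathbf h)$ and put

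$$\Gamma=I+\sum_kn_kW_kW_k^\top,\qquad B=\Gamma^{-1}W_0,\qquad\Lambda=W_0^\top B,\qquad\Theta_k=W_0-W_k .$$

Both $B$ and $\Lambda$ have rank at most $s$, and $\Lambda=B^\top\Gamma B$ is positive semidefinite. Since $W_k^\top B=\Lambda-\Theta_k^\top B$,

$$\begin{aligned}\mathcal E(\mathbf W;\mathbf n)&=2\operatorname{tr}\Lambda-\operatorname{tr}B^\top\Gamma B\\&=2\operatorname{tr}\Lambda-\|B\|_{\rm F}^2-\sum_kn_k\|\Lambda-\Theta_k^\top B\|_{\rm F}^2 .\end{aligned}\tag{12}$$

In (12), each discrepancy appears in a separate term and is compared with the same pair $(\Lambda,B)$. This lets us align all the sources at once.

For $j\le s$, let $\lambda_j=\mu_j(\Lambda)$ and $b_j=\mu_j(B)$. Define $t_{jk}=\mu_j(\Theta_k^\top B)/b_j$ if $b_j>0$, and $t_{jk}=0$ otherwise. In both cases $\mu_j(\Theta_k^\top B)=b_jt_{jk}$. By (10), $\sum_jt_{jk}\le\|\Theta_k\|_\star\le h_k$, so this allocation is feasible in (2). Mirsky's inequality and Lemma 1 give

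$$\mathcal E(\mathbf W;\mathbf n)\le\sum_{j\le s}\Big\{2\lambda_j-b_j^2-\sum_kn_k(\lambda_j-b_jt_{jk})^2\Big\}\le\sum_{j\le s}\psi(\mathbf t_j)\le\mathcal R .$$

For the reverse inequality, take a maximizer of (2) and numbers $a_j>0$. Put

$$a_{jk}=(a_j-t_{jk})_+,\qquad\rho_j=\frac{a_j^2}{1+\sum_kn_ka_{jk}^2}. \tag{13}$$

Let $W_k$ have diagonal slices carrying the entries $a_{1k},\dots,a_{sk}$, with $r$ entries in each slice. Then $\mathbf W\in\mathbb W(r,\mathbf h)$ and $\mathcal E(\mathbf W;\mathbf n)=\sum_j\rho_j$. By Lemma 1, the supremum of this sum over the $a_j$ is $\mathcal R$. ∎

### 2.2. Proof of Theorem 2

**Part (I).** Choose the numbers in (13) so that $\sum_j\rho_j\ge(1-\varepsilon)\mathcal R$. Index the first $r$ columns of the $d_3$ slices by $j=1,\dots,s$. Draw independent vectors

$$g_j\sim N\big(0,\ (1+2\varepsilon)^{-2}d_1^{-1}I_{d_1}\big).$$

Let column $j$ of $W_k$ be $a_{jk}g_j$, and let all other columns vanish. The union bounds below use $e^{-\varepsilon^2d_1}\le1/((K+1)sd_1)$.

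With probability at least $1-1/d_1$, all $\|g_j\|_2\le1$. In that case $\|W_0-W_k\|_\star\le\sum_jt_{jk}\|g_j\|_2\le h_k$, so $\mathbf W\in\mathbb W(r,\mathbf h)$.

Restricted to these columns, the design of task $k$ is an $N_k\times sd_1$ standard Gaussian matrix. With probability at least $1-1/d_1$, its norm is at most $(1+2\sqrt\gamma)\sqrt{N_k}$ for every $k$. Condition on such designs, and set $\kappa=(1+2\varepsilon+2\sqrt\gamma)^2$.

The posterior of $(g_j)_j$ is Gaussian. In the positive semidefinite order, its precision is at most the block-diagonal matrix with blocks

$$\kappa d_1\Big(1+\sum_kn_ka_{jk}^2\Big)I_{d_1}.$$

So the posterior covariance of the active columns of $W_0$ is at least the block-diagonal matrix with blocks $\rho_jI_{d_1}/(\kappa d_1)$.

Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson, 1955). Adding an independent Gaussian vector cannot increase this largest mass. Hence any ball of squared radius $(1-2\varepsilon)\kappa^{-1}\sum_j\rho_j$ has posterior probability at most

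$$\mathbb P\Big(\sum_j\rho_jQ_j\le(1-2\varepsilon)d_1\sum_j\rho_j\Big)\le se^{-\varepsilon^2d_1}\le\frac1{d_1},$$

where the $Q_j$ are independent $\chi^2_{d_1}$ variables.

Thus, with joint probability at least $1-3/d_1$, we have both $\mathbf W\in\mathbb W(r,\mathbf h)$ and

$$\|\check W-W_0\|_{\rm F}^2\ge(1-2\varepsilon)(1-\varepsilon)\kappa^{-1}\mathcal R .$$

Some fixed $\mathbf W$ in the class therefore gives this error with probability at least $1-3/d_1$.

**Part (II).** Work on the events of Lemmas 3 and 4. Restrict the minimum in (3) to $A_k=0$ for $k>K'$. Lemma 3 and Proposition 1, applied to tasks $0,\dots,K'$, give $\mathcal E(\mathbf W;\hat{\mathbf n})\le(1+C\eta)\mathcal R'$. By Lemmas 2(a) and 4,

$$\|TW_0-W_0\|_{\rm F}^2\le(1+C\eta)\mathcal R . \tag{14}$$

We next show that $TW_0$ is feasible in (5). Let $\overline W_k=\hat\tau_k^2\sum_{l\le k}\hat n_lW_l$. Multiply the concatenation in (11) on the right by the stack of blocks $\hat\tau_k^2\sqrt{\hat n_l}\,\mathbf 1_{\{l\le k\}}I$, which has spectral norm $\hat\tau_k$. This gives

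$$\|V_k-T\overline W_k\|_{\rm tsp}\le c_1\varepsilon\hat\tau_k .$$

Also $\Theta_k=T(\overline W_k-W_0)$ has nuclear norm at most $2h_k$, because the radii are ordered. So $TW_0$ is feasible.

Put $\Delta=\widehat W-TW_0$. For each $k$, subtracting the two sets of constraints writes $\Delta$ as a sum of two tensors. One has nuclear norm at most $4h_k$, and the other has spectral norm at most $2c_1\varepsilon\hat\tau_k$. We have $\hat\tau_k\le2\tau_k$ for $k\le K'$. No $k>K'$ attains the minimum defining $\phi(x)$ when $x\le s$. Therefore

$$j\,\mu_j(\Delta)\le\sum_{i\le j}\mu_i(\Delta)\le C\phi(\varepsilon j),\qquad j\le s. \tag{15}$$

Since $TW_0$ has rank at most $s$ and $\|\widehat W\|_\star\le\|TW_0\|_\star$, inequality (9) gives $\sum_{j>s}\mu_j(\Delta)\le\sum_{j\le s}\mu_j(\Delta)$. Consequently

$$\sum_{j>s}\mu_j(\Delta)^2\le\mu_s(\Delta)\sum_{j\le s}\mu_j(\Delta)\le\sum_{j\le s}\mu_j(\Delta)^2 .$$

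By (15) and Lemma 2(c), $\|\Delta\|_{\rm F}^2\le C(\varepsilon+\omega)\mathcal R$. The claim follows from (14), the triangle inequality and $\omega\le\sqrt{32}$. ∎

### 2.3. Proof of Corollary 1

**Part (I).** Restrict the source weights in (1) to be proportional to $N_k$. This bounds $\psi(\mathbf t_j)$ by its value for one source of size $N-N_T$, whose discrepancy is the sample-weighted average of $t_{j1},\dots,t_{jK}$. These averages sum over $j$ to at most $h$. Equality holds when $t_{j1}=\dots=t_{jK}$. We may therefore take $K=1$.

Minimizing (1) directly gives

$$\psi(0,t)=\frac1{n_0+n_1}+\frac p{n_0}\cdot\frac{z^2}{1+z^2},\qquad z=t\sqrt{pn_0}.$$

It remains to maximize $\sum_{j\le s}z_j^2/(1+z_j^2)$ over $z_j\ge0$ with $\sum_jz_j=H$. For two coordinates $x,y$ with fixed sum $S$ and product $P\in[0,S^2/4]$,

$$\frac1{1+x^2}+\frac1{1+y^2}=\frac{2+S^2-2P}{S^2+(1-P)^2}.$$

The right side is a positive affine function of $P$ divided by a positive strictly convex one. It is therefore strictly quasi-concave, and can be minimal only at $P=0$ or $P=S^2/4$. So all nonzero coordinates of a maximizer are equal. If there are $j$ of them, the sum is $jH^2/(j^2+H^2)$. This proves (6).

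**Part (II).** For $H\ge s$, the last expression increases strictly in $j\le s$. The unique maximizer is then $t_{j1}=t:=h/s$ for all $j$. In Lemma 1 we have $b=w_1t$ and $w_1=n_1(\lambda-bt)$, so $\lambda/b=t+1/(n_1t)$.

The new source leaves $\mathcal R$ unchanged exactly when its budget can be split so that, at this maximizer, it gets zero weight in every direction. By Lemma 1 this means $t_{j2}\ge\lambda/b$ for all $j$. Such a split exists if and only if $h'\ge h+s^2/(n_1h)$. ∎

### 2.4. Proof of Theorem 3

Replacing a source $W_k$ by $W_kO_k$ changes neither (3) nor the hypothesis of Lemmas 3 and 4. So (14) holds in both cases of the theorem.

Put $\delta=c_1\varepsilon\hat\tau_0\le2c_1\varepsilon\tau_0$. By (11), $\|\widetilde W_0-TW_0\|_{\rm tsp}\le\delta$. Since $TW_0$ has rank at most $s$, we get $\mu_{s+1}(\widetilde W_0)\le\delta$. Thus $\widehat W_{\rm ad}-TW_0$ has rank at most $2s$ and spectral norm at most $2\delta$, and

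$$\|\widehat W_{\rm ad}-TW_0\|_{\rm F}^2\le8s\delta^2\le C\varepsilon^2\mathcal R_T .$$

Together with (14), this proves (8). ∎

## 3. Proofs of the Lemmas

### 3.1. Proof of Lemma 1

For $\mathbf w\in\Delta^K$ and any $\lambda,b$, the objective in (1) is at least

$$2\lambda-b^2+\sum_k\Big\{\frac{w_k^2}{n_k}-2w_k(\lambda-bt_k)\Big\}\ \ge\ 2\lambda-b^2-\sum_kn_k(\lambda-bt_k)_+^2 .$$

The program is strictly convex. Its KKT conditions are $w_k=n_k(\lambda-bt_k)_+$ with $b=\sum_kw_kt_k\ge0$, and they force $\lambda>0$. Under these conditions both inequalities are equalities. For the second formula, continuity lets us restrict to $\lambda,b>0$. Substitute $\lambda=ab$ and maximize the resulting quadratic in $b$. ∎

### 3.2. Proof of Lemma 2

**(a)** Take a maximizer for $\mathcal R'$, with values $\psi'_j\le\tau_0^2$ in its $s$ directions. Extend it by $t_{jk}=L:=\tau_0/\sqrt\theta$ for $k>K'$, which is feasible. If $\mathbf w$ puts total mass $x$ on those sources, the objective in (1) is at least

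$$(1-x)^2\psi_j'+x^2L^2\ge\frac{\psi'_j}{1+\psi_j'/L^2}\ge\frac{\psi_j'}{1+\theta}.$$

Sum over $j$.

**(b)** The function $\phi$ is concave and strictly increasing, with $\phi(0)=0$. Put

$$a_j=\tfrac12\big(\phi(j)-\phi(j-1)\big),\qquad t_{jk}=a_j\mathbf 1_{\{\phi(j)\le2h_k\}} .$$

By telescoping, $\sum_jt_{jk}\le h_k$. Let $k(j)$ be the largest $k$ with $2h_k<\phi(j)$. Since $\phi(j)\le h_{k(j)}+j\tau_{k(j)}$, we have $\tau_{k(j)}\ge\phi(j)/(2j)\ge a_j$, where the last step uses concavity. Lemma 1 with $a=a_j$ gives

$$\psi(\mathbf t_j)\ge\frac{a_j^2}{1+a_j^2/\tau_{k(j)}^2}\ge\frac{a_j^2}2 .$$

Hardy's inequality $\sum_j(j^{-1}\sum_{i\le j}x_i)^2\le4\sum_jx_j^2$ now yields $\sum_{j\le s}\phi(j)^2/j^2\le16\sum_{j\le s}a_j^2\le32\mathcal R$.

**(c)** Let $q=\lfloor1/\varepsilon\rfloor$. For $j\le q$, concavity and monotonicity give $\phi(\varepsilon j)/j\le\min\{\phi(\varepsilon),\phi(1)/j\}$. These terms contribute at most

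$$\int_0^\infty\min\{\phi(\varepsilon),\phi(1)/x\}^2\,dx=2\phi(\varepsilon)\phi(1)\le C\omega\mathcal R .$$

For $q<j\le s$, put $i=\lceil j/q\rceil\le s$. Then $\varepsilon j\le i$ and $j\ge iq/2$, and each $i$ occurs at most $q$ times. These terms contribute at most $4q^{-1}\sum_{i\le s}\phi(i)^2/i^2\le C\varepsilon\mathcal R$. ∎

### 3.3. Proof of Lemma 3

**The pilot.** We show that $\|P_k-W_k\|_{\rm F}^2\le C\sigma^2\gamma/\theta$ for $k\le K'$. The argument is the standard one for nuclear-norm penalties (Negahban et al., 2012).

Write $m=m_k$, $\nu=8\sigma\sqrt{d_1/m}$ and $L=\frac18\sqrt{m/d_1}$, and let $\mathfrak X$ be the pilot design. Since $\gamma/\theta$ is small, $L\ge8\sqrt s$. A standard Gaussian tensor has spectral norm at most $2\sqrt{d_1}$, both in expectation and with probability at least $1-d_3e^{-cd_1}$.

The tensor $\mathfrak X^*\xi$ is distributed as $\|\xi\|_2$ times such a tensor. The unit tensors with nuclear norm at most $L$ have Gaussian width at most $2L\sqrt{d_1}=\sqrt m/4$. So, except with probability $Cd_3e^{-cd_1}$,

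$$\frac\sigma m\|\mathfrak X^*\xi\|_{\rm tsp}\le\frac\nu2,\qquad\text{and}\qquad\frac1m\|\mathfrak X\Delta\|_2^2\ge\frac14\|\Delta\|_{\rm F}^2\ \text{ whenever }\|\Delta\|_\star\le L\|\Delta\|_{\rm F}.$$

The total failure probability over all tasks is at most $C/d_1$.

Take $\Delta=P_k-W_k$. Applying (9) to the low-rank approximation of $W_k$ gives

$$\|W_k\|_\star-\|P_k\|_\star\le2h_k+2\sqrt s\|\Delta\|_{\rm F}-\|\Delta\|_\star .$$

Optimality of $P_k$ then implies

$$\frac1m\|\mathfrak X\Delta\|_2^2+\nu\|\Delta\|_\star\le4\nu\big(h_k+\sqrt s\|\Delta\|_{\rm F}\big).$$

There are two cases.

- If $\|\Delta\|_\star\le L\|\Delta\|_{\rm F}$, the first term gives $\|\Delta\|_{\rm F}^2\le C(\nu h_k+\nu^2s)$.
- Otherwise the second term gives $\|\Delta\|_{\rm F}\le8h_k/L$.

Since $m\ge\theta N_T$ and $h_k\le s\sigma\sqrt{d_1/(\theta N_T)}$, both cases give the claimed bound.

**The debiased estimate.** Now let $k\le K$ be arbitrary, and condition on all pilots. Viewing tensors as vectors, put

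$$u=W_k-P_k,\qquad\varrho_k^2=\sigma^2+\|u\|_{\rm F}^2,\qquad\chi_k=\|e_k\|_2/\varrho_k .$$

The vector $e_k/\varrho_k$ is standard Gaussian. Given $e_k$, the remaining designs are independent, with $X_i^{(k)}\sim N(e_{ki}u/\varrho_k^2,\ I-uu^\top/\varrho_k^2)$. Hence

$$Y_k-W_k=\Big(\frac{\chi_k^2}{M_k}-1\Big)u+\frac{\|e_k\|_2}{M_k}\Big(I-\frac{uu^\top}{\varrho_k^2}\Big)^{1/2}G_k ,$$

where the $G_k$ are independent standard Gaussian tensors, independent of all pilots and residuals. This is the stated decomposition, with

$$\|D_k\|_{\rm F}\le\frac{|\chi_k^2-M_k|}{\chi_k}+|\zeta_k|,\qquad\zeta_k=\frac{\langle G_k,u\rangle}{\|u\|_{\rm F}},$$

and $\zeta_k=0$ if $u=0$.

The quantity $\big(\sum_k[(\chi_k-\sqrt{M_k})^2+\zeta_k^2]\big)^{1/2}$ is a 1-Lipschitz function of independent standard Gaussians. Its second moment is at most $3(K+1)$. It is therefore at most $C\varepsilon\sqrt{d_1}$ with probability at least $1-1/d_1$.

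On this event $|\chi_k/\sqrt{M_k}-1|\le C\varepsilon$, because $M_k\ge d_1$. So $\|D_k\|_{\rm F}\le3|\chi_k-\sqrt{M_k}|+|\zeta_k|$, which proves the first bound. For the second, write

$$\frac1{\hat n_k}=\frac{d_1\varrho_k^2\chi_k^2}{M_k^2},$$

and use $M_k\ge(1-2\theta)N_k$ together with $\varrho_k^2\le(1+C\gamma/\theta)\sigma^2$ for $k\le K'$. ∎

### 3.4. Proof of Lemma 4

By Lemma 3, $\mathbf Y=\mathbf S+\mathbf Z$, where

$$\mathbf S=\big[\sqrt{\hat n_k}\,W_k\big]_k,\qquad\mathbf Z=(\mathbf G+\mathbf D)/\sqrt{d_1},\qquad\mathbf G=[G_k]_k,\qquad\mathbf D=[D_k]_k .$$

Each slice has $\ell=(K+1)d_2$ columns. As a function of $\mathbf S$, choose $U\in\mathbb R^{d_1\times\ell\times d_3}$ with $U^\top U=I$ and $UU^\top\mathbf S=\mathbf S$. Then $U$ is independent of $\mathbf G$, so the slices of $U^\top\mathbf G$ are $\ell\times\ell$ standard Gaussian matrices.

Apply the singular value bounds to every slice of $\mathbf G$ and $U^\top\mathbf G$, with $u=\sqrt{2\log(d_1d_3)}$. Lemma 3 also gives $\|\mathbf D\|_{\rm tsp}\le C\varepsilon\sqrt{d_1}$. Hence, with probability at least $1-C/d_1$, the tensor $\Omega=[U,\mathbf Z]$ satisfies

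$$\|\Omega^\top\Omega-I\|_{\rm tsp}\le C\varepsilon . \tag{16}$$

Put $\Sigma=I+\mathbf S^\top\mathbf S$ and

$$F=\mathbf Y\Sigma^{-1/2}=\Omega\begin{bmatrix}U^\top\mathbf S\\ I\end{bmatrix}\Sigma^{-1/2}.$$

The factor to the right of $\Omega$ has orthonormal columns, so $\|F^\top F-I\|_{\rm tsp}\le C\varepsilon$. Define

$$T=\mathbf Y\Sigma^{-1}\mathbf S^\top=F\,\Sigma^{-1/2}\mathbf S^\top .$$

Then $\|T\|_{\rm tsp}\le\|F\|_{\rm tsp}\le2$ and $T\mathbf S=\mathbf Y(I-\Sigma^{-1})$. By (4), the concatenation in (11) equals

$$\mathbf Y\big(\Sigma^{-1}-(\mathbf Y^\top\mathbf Y)^{-1}\big)=F\big(I-(F^\top F)^{-1}\big)\Sigma^{-1/2}.$$

Its spectral norm is at most $c_1\varepsilon$ for an absolute constant $c_1$, however large the $W_k$ are.

Finally, $A=\Sigma^{-1}\mathbf S^\top W_0$ minimizes $\|\mathbf SA-W_0\|_{\rm F}^2+\|A\|_{\rm F}^2$, and the minimum is $\mathcal E(\mathbf W;\hat{\mathbf n})$. The columns of $\mathbf SA-W_0$ lie in the span of $U$, so

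$$TW_0-W_0=(\mathbf SA-W_0)+\mathbf ZA=\Omega\begin{bmatrix}U^\top(\mathbf SA-W_0)\\A\end{bmatrix}.$$

By (16), the squared Frobenius norm of this tensor is at most $(1+C\varepsilon)\,\mathcal E(\mathbf W;\hat{\mathbf n})$. ∎

## References

*A Preliminary Extension of LoRT for "No Negative Transfer".* Supplementary note to Wang et al. (2025).

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176, 1955.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Blanchard, G., Fermanian, J.-B., and Marienwald, H. Estimation of multiple mean vectors in high dimension. *arXiv:2403.15038*, 2024.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. *arXiv:2605.09471*, 2026.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

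Donoho, D. and Gavish, M. Minimax risk of matrix denoising by singular value thresholding. *The Annals of Statistics*, 42(6):2413–2440, 2014.

Efron, B. and Morris, C. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59(2):335–347, 1972.

Gavish, M. and Donoho, D. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Transactions on Information Theory*, 60(8):5040–5053, 2014.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pp. 84–106, 1988.

Green, E. J. and Strawderman, W. E. A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006, 1991.

He, Z., Sun, Y., Liu, J., and Li, R. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*, 2024.

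Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. Tuning-free covariance-aware sequential shrinkage for multi-source estimation. *arXiv:2606.30615*, 2026.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

Li, S., Cai, T. T., and Li, H. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B*, 84(1):149–173, 2022.

Liu, D., Xie, Y., and Weng, H. Transfer learning for matrix completion. *arXiv:2507.02248*, 2025.

Matsuda, T. Adapting to general quadratic loss via singular value shrinkage. *IEEE Transactions on Information Theory*, 70, 2024.

Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

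Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16(2), 1980.

Sacks, J. and Ylvisaker, D. Linear estimation for approximately linear models. *The Annals of Statistics*, 6(5):1122–1137, 1978.

Wang, A., Song, X., et al. Generalized Dantzig selector for low-tubal-rank tensor recovery. In *ICASSP*, pp. 3427–3431, 2019.

Wang, A., Qiu, Y., Jin, Z., Zhou, G., and Zhao, Q. Low-rank tensor transitions (LoRT) for transferable tensor regression. In *ICML*, PMLR 267:64152–64201, 2025.

Wang, R. and Lin, X. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. *arXiv:2606.08981*, 2026.

Zhang, C.-H. and Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76(1):217–242, 2014.
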